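\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\bench}{\mathit{OPT}_{\mathsf{Bench}}}

\title{Multidimensional Budget-Feasible Mechanisms for XOS Valuations:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{multidimensional budget-feasible mechanism design}, a buyer with a budget procures
items from $k$ players, each of whom owns several items and has a private monotone cost
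function on them. Neogi, Pashkovich and Swamy proved that, for XOS valuations, there is a
universally budget-feasible mechanism whose expected value is at least $1/145$ of their
benchmark $\bench$, which discounts the contribution of one player.

\emph{We give a short, self-contained proof of this theorem, with ratio $16\eu<44$.}
The mechanism learns one number from a random sample, namely the largest value that a single
sampled player can supply within the budget. It then either posts a price or runs VCG with
a logarithmic objective. It never estimates the optimum, so its analysis needs neither a
random-partitioning lemma nor a lemma that extracts a cheap subset of a good solution.

For monotone subadditive valuations, the same proof and a smoothing step give ratio
$24\eu<66$ against $\bench$, in place of $O(\log k)$. Neither of these mechanisms is claimed
to run in polynomial time. We also reprove the companion theorem for XOS valuations, which
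gives a budget-feasible-in-expectation mechanism that runs in polynomial time with a demand
oracle, and improve its ratio from $64$ to $32$.
\end{abstract}

\section{Introduction}

In \emph{budget-feasible mechanism design}, introduced by Singer~\cite{Singer}, a buyer has a
valuation $v:2^U\to\R_+$ on a finite set $U$ of items and a budget $B>0$. She seeks a truthful
mechanism that buys a valuable set and pays at most $B$ in total. Neogi, Pashkovich and
Swamy~\cite{NPS} introduced the \emph{multidimensional} version. Here $U$ is partitioned
into public sets $G_1,\dots,G_k$, and player $i$ has a private, monotone cost function
$c_i:2^{G_i}\to\R_+$ with $c_i(\emptyset)=0$. Write $c(S)=\sum_i c_i(S\cap G_i)$. They showed
that no mechanism approximates $\max\{v(S):c(S)\le B\}$ within a constant, because one player
may be a monopolist. They therefore proposed the benchmark
\[
\bench:=\max_{S\subseteq U}\Bigl\{\min_{i\in[k]}v(S-G_i):\ c(S)\le B\Bigr\}.
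\]
Their main result is a constant-factor approximation to $\bench$ for XOS valuations and
arbitrary costs. It holds with ratio $145$ for a universally budget-feasible
mechanism~\cite[Theorem~5.6]{NPS}, and with ratio $64$ for a budget-feasible-in-expectation
mechanism that runs in polynomial time with a demand oracle~\cite[Theorem~4.7]{NPS}.

\subsection{Our contributions and results}

Our main contribution is a \emph{simpler proof of the universal guarantee}
(Theorem~\ref{thm:main}). We keep the generality of~\cite{NPS}: the XOS valuation need not be
monotone, the costs are arbitrary monotone functions, and single items may cost more than
$B$ (that is, no-overbidding is not assumed). The proof extends to monotone subadditive
valuations. We also prove the in-expectation guarantee, with the same oracle as
in~\cite{NPS}. That proof shortens and sharpens theirs but follows the same plan.

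\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c|l}
\hline
Valuations & Mechanism type & Ratio in~\cite{NPS} & Ratio here\\ \hline
XOS & Universally BF & $145$ & $16\eu$ (Theorem~\ref{thm:main})\\
XOS & BF in expectation, polytime & $64$ & $32$ (Theorem~\ref{thm:exp})\\
Monotone subadditive & Universally BF & $O(\log k)$ & $24\eu$ (Theorem~\ref{thm:sub})\\ \hline
\end{tabular}
\caption{Ratios with respect to $\bench$; BF means budget-feasible. The second row assumes a
demand oracle. In the other rows, both here and in~\cite{NPS}, the mechanisms solve harder
optimization problems exactly.}
\end{table}

We do not revisit the additional polynomial-time results of~\cite{NPS} for special classes
(superadditive costs, and additive or submodular valuations).

\subsection{Technical overview}

The universal mechanism of~\cite{NPS} estimates the optimum on a random half of the players,
and runs VCG on the other half with a linear objective tuned to this estimate. The analysis
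has three components. A random-partitioning lemma shows that the estimate is good (their
Lemma~4.2). A second lemma extracts a set of the right value and cost at most $B/2$
(Lemma~4.5). A separate mechanism recovers the value lost in the extraction (Theorem~5.2).
Two observations replace all three.

\paragraph{(A) A logarithmic objective needs no estimate of the optimum.}
Let $a>0$, and let $S^*$ maximize $B\ln(a+v(S))-c(S)$. Comparing $S^*$ with any candidate $O$
of cost at most $B$ gives $a+v(S^*)\ge(a+v(O))/\eu$. This holds however large $v(O)$ is, and
even if $O$ uses the whole budget.

\paragraph{(B) Capping each player at $a$ enforces the budget.}
Allow only sets in which every player's part has value at most $a$. Then VCG pays player $i$
at most $B\cdot\bigl(v(S^*)-v(S^*-G_i)\bigr)/v(S^*)$, and for XOS valuations these amounts sum
to at most $B$.

\medskip
We take $a$ to be the best value that one sampled player can supply within the budget. With
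probability $1/4$, the sample contains the second-best player and misses the best one. Then
the cap excludes no affordable set that avoids the best player. Moreover, the best player is
willing to supply value $a$ for the price $B$, so a posted price recovers the additive loss
in~(A).

\subsection{Related work}

The closest work is~\cite{NPS}, and we know of no other proof of its main result. We reuse
several of its ideas: bounding VCG payments by marginal values (with Claim~\ref{cl:xos}
below), and setting the best player aside in the analysis. Our posted-price step, along with
the event that separates the two best players, is essentially their Mechanism 2ndOpt-Poly,
which they use for additive instances. Random sampling comes from competitive
auctions~\cite{GHKSW}. Bei et al.~\cite{BCGL} applied it to XOS valuations in the
single-dimensional setting, where each player owns one item; see also~\cite{NPS24}.

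Dobzinski and Ovadia~\cite{DO} control the sum of VCG payments in cost sharing by placing a
potential function, that of Hart and Mas-Colell~\cite{HM}, in the objective. In their work on
compensation design, Anagnostides et al.~\cite{Comp} study a game without bids, in which a
single-item player is paid $B(v(S)-v(S-i))/v(S)$. They show that
$v(S)\prod_{i\in S}(1-c_i/B)$ is a potential for this game. Our objective is a shifted
analogue of the logarithm of this potential.

We also recall a follow-up~\cite{Follow} on the single-dimensional setting, whose text we
could not consult. As we remember it, it turns such potentials into truthful mechanisms for
XOS and subadditive valuations, and approximates subadditive functions within a factor of $2$
by self-bounding ones. We therefore claim no novelty for the logarithmic objective or for the
smoothing in Lemma~\ref{lem:smooth}. What we add is the use of one sampled number as shift,
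per-player cap and posted threshold, which makes this objective work for multidimensional
players.

\section{Preliminaries}

Let $\N=[k]$. For $A\subseteq\N$, let $U_A=\bigcup_{i\in A}G_i$ and
$\opt(A)=\max\{v(S):S\subseteq U_A,\ c(S)\le B\}$. We write $\opt_i$ for $\opt(\{i\})$ and
$c_i(S)$ for $c_i(S\cap G_i)$. We prove our guarantees against
\[
\beta:=\min_{i\in\N}\opt(\N-\{i\})\ \ge\ \bench .
\]
The inequality holds because $c(S)\le B$ implies $v(S-G_i)\le\opt(\N-\{i\})$ for every $i$.
A \emph{random partition} $(\N_1,\N_2)$ assigns each player to one of the two sides by an
independent fair coin. We write $U_j=U_{\N_j}$.

\paragraph{Valuation functions.}
Valuations are nonnegative and satisfy $v(\emptyset)=0$. A valuation is \emph{XOS} if it is the
maximum of finitely many additive functions, whose weights may be negative. It is
\emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

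\begin{claim}\label{cl:xos}
If $v$ is XOS, then for all $T\subseteq S\subseteq U$,
\[
\text{\rm(a)}\ \ v(S)\le v(T)+v(S-T),\qquad\quad
\text{\rm(b)}\ \ \sum_{i\in\N}\bigl(v(S)-v(S-G_i)\bigr)\le v(S).
\]
\end{claim}

\begin{proof}
Take an additive $w\le v$ with $w(S)=v(S)$. Then $v(S)=w(T)+w(S-T)$, which gives (a). Also
$v(S)-v(S-G_i)\le w(S\cap G_i)$, and summing over $i$ gives (b).
\end{proof}

\paragraph{Mechanism design.}
A mechanism maps reported costs to a set of items and a payment for each player. A player's
utility is her payment minus her true cost. A deterministic mechanism is \emph{budget-feasible}
if, whatever the others report, each player maximizes her utility by reporting her true cost
(\emph{truthfulness}) and this utility is nonnegative (\emph{IR}); if players who supply nothing
are paid nothing (\emph{NPT}); and if the payments always sum to at most $B$. A distribution
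over such mechanisms is \emph{universally budget-feasible}. A randomized mechanism is
\emph{budget-feasible in expectation} if truthful reporting maximizes expected utility, the
expected total payment is at most $B$, and IR and NPT hold with probability $1$.

A \emph{lottery on $U_A$} is a distribution $x$ over subsets of $U_A$; a set is a special case.
We write $v(x)$, $c_i(x)$ and $c(x)$ for expectations, and $x-G_i$ for the lottery that draws
from $x$ and deletes the items of $G_i$. Lotteries other than sets appear only in
Section~\ref{sec:exp}.

We use the VCG mechanism~\cite{Vickrey,Clarke,Groves} in the following form. Let $\Rg$ be a
nonempty compact family of lotteries on $U_2$ such that $x\in\Rg$ implies $x-G_i\in\Rg$ for all
$i$. Let $F:\Rg\to\R$ be continuous. Neither $\Rg$ nor $F$ may depend on the reports of
$\N_2$. Define
\[
\Phi=\max\{F(x)-c(x):x\in\Rg\},\qquad
\Phi_{-i}=\max\{F(x)-c(x):x\in\Rg,\ x=x-G_i\}.
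\]
Then $\mathrm{VCG}(\Rg,F)$ selects some $x^*$ attaining $\Phi$, and pays
$p_i=c_i(x^*)+\Phi-\Phi_{-i}$ to each $i\in\N_2$.

\begin{lemma}\label{lem:vcg}
$\mathrm{VCG}(\Rg,F)$ is truthful, and $c_i(x^*)\le p_i\le F(x^*)-F(x^*-G_i)$ for all
$i\in\N_2$. In particular, $p_i=0$ if $x^*=x^*-G_i$.
\end{lemma}

\begin{proof}
If the true cost of $i$ is $\bar c_i$, then her utility under any report is
$F(x^*)-\bar c_i(x^*)-\sum_{j\ne i}c_j(x^*)-\Phi_{-i}$. Her report affects this only through
$x^*$, and reporting $\bar c_i$ makes $x^*$ maximize it over $\Rg$. The bounds on $p_i$ follow
from $\Phi\ge\Phi_{-i}\ge F(x^*-G_i)-c(x^*)+c_i(x^*)$.
\end{proof}

\section{XOS valuations}

\subsection{Universally budget-feasible mechanism}\label{sec:main}

\begin{mechanism}\label{mech:main}
Draw a random partition $(\N_1,\N_2)$ and let $a=\max_{i\in\N_1}\opt_i$. If $\N_1=\emptyset$ or
$a=0$, buy nothing. Otherwise, run one of the following, each with probability $1/2$.
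\begin{enumerate}[topsep=0.5ex,itemsep=0.3ex]
\item \emph{Posted price.} Find the lowest-indexed $i\in\N_2$ that has a set $T\subseteq G_i$
with $v(T)\ge a$ and $c_i(T)\le B$. Buy her cheapest such set and pay her $B$. If there is no
such player, buy nothing.
\item \emph{Logarithmic VCG.} Buy the set $S^*$ selected by $\mathrm{VCG}(\Rg,F)$, at the VCG
payments, where
\[
\Rg=\{S\subseteq U_2:\ v(S\cap G_i)\le a\text{ for all }i\},\qquad F(S)=B\ln\bigl(a+v(S)\bigr).
\]
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:main}
For XOS valuations and arbitrary monotone costs, Mechanism~\ref{mech:main} is universally
budget-feasible and obtains expected value at least $\beta/(16\eu)\ge\bench/(16\eu)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bf} proves budget-feasibility, so we bound the value. Assume $\beta>0$, which
implies $k\ge2$. Let $i_1$ and $i_2$ be distinct players with the largest and second-largest
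$\opt_i$. Choose $O\subseteq U-G_{i_1}$ with $c(O)\le B$ and $v(O)\ge\beta$. Every part
$O\cap G_i$ costs at most $B$, so
\begin{equation}\label{eq:cap}
v(O\cap G_i)\le\opt_{i_2}\qquad\text{for all }i.
\end{equation}
In particular, $\opt_{i_2}>0$ by Claim~\ref{cl:xos}(a).

Condition on the event $\Gamma=\{i_1\in\N_2,\ i_2\in\N_1\}$, which has probability $1/4$. Then
$a=\opt_{i_2}$. The posted price obtains value at least $a$, since $i_1$ has a qualifying set.
By~\eqref{eq:cap} we have $O\cap U_2\in\Rg$, so
$F(S^*)\ge F(S^*)-c(S^*)\ge F(O\cap U_2)-B$. That is,
\begin{equation}\label{eq:log}
a+v(S^*)\ \ge\ \bigl(a+v(O\cap U_2)\bigr)/\eu .
\end{equation}
The set $O'=O-G_{i_2}$ contains no item of $i_1$ or $i_2$. So, given $\Gamma$, the sets
$O'\cap U_1$ and $O'\cap U_2=O\cap U_2$ have the same distribution. By Claim~\ref{cl:xos}(a),
their values sum to at least $v(O')\ge\beta-a$. Hence
\begin{equation}\label{eq:half}
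\E\bigl[a+v(O\cap U_2)\mid\Gamma\bigr]\ \ge\ \beta/2 .
\end{equation}
The expected value is therefore at least
$\frac14\cdot\frac12\cdot\E[a+v(S^*)\mid\Gamma]\ge\beta/(16\eu)$.
\end{proof}

\begin{lemma}\label{lem:bf}
For XOS valuations, Mechanism~\ref{mech:main} is universally budget-feasible.
\end{lemma}

\begin{proof}
Fix all coins. Players in $\N_1$ neither supply nor receive anything, and players in $\N_2$
cannot affect $a$. So we may assume $a>0$.

Under the posted price, a player cannot affect whether her turn comes. If it does, she gets
the option that is best under her report from a fixed menu: supply nothing, or supply a set
of value at least $a$ for the payment $B$. This is budget-feasible.

For logarithmic VCG, Lemma~\ref{lem:vcg} gives truthfulness, IR and NPT. Let
$d_i=v(S^*)-v(S^*-G_i)$, which is $0$ for $i\in\N_1$. For $i\in\N_2$, the same lemma and
$\ln t\le t-1$ give
\[
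0\ \le\ p_i\ \le\ B\ln\frac{a+v(S^*)}{a+v(S^*-G_i)}\ \le\ \frac{B\,d_i}{a+v(S^*-G_i)} .
\]
Thus $d_i\ge0$. If $v(S^*)=0$, then all $d_i$ and all payments are $0$. Otherwise,
Claim~\ref{cl:xos}(a) and the cap give $d_i\le v(S^*\cap G_i)\le a$, so the last denominator is
at least $v(S^*)$. Hence $\sum_ip_i\le B\sum_id_i/v(S^*)\le B$ by Claim~\ref{cl:xos}(b).
\end{proof}

\subsection{Budget-feasible-in-expectation mechanism using a demand oracle}\label{sec:exp}

Given $A\subseteq\N$ and $\kappa\ge0$, a \emph{demand oracle} returns a set $S\subseteq U_A$
maximizing $v(S)-\kappa c(S)$. We query it only with the reported costs $c$. As usual, we can
also evaluate $v$ and the $c_i$, and all data are rationals of polynomial length.

This oracle has no per-player cap, so here we follow~\cite{NPS} and estimate the optimum. Let
$\LP(A)$ be the maximum of $v(x)$ over lotteries $x$ on $U_A$ with $c(x)\le B$.

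\begin{mechanism}\label{mech:exp}
Draw a random partition $(\N_1,\N_2)$ and let $V=\LP(\N_1)/2$. If $V=0$, buy nothing.
Otherwise:
\begin{enumerate}[topsep=0.5ex,itemsep=0.3ex]
\item Obtain $x^*$ and $(p_i)$ from $\mathrm{VCG}(\Rg,F)$, where $\Rg$ consists of all lotteries
on $U_2$ and $F(x)=B\min\{1,v(x)/V\}$. Break ties in favor of larger $v(x)$.
\item Buy a set $T$ drawn from $x^*$. Pay each $i$ with $T\cap G_i\ne\emptyset$ the amount
$c_i(T)+(p_i-c_i(x^*))/\pi_i$, where $\pi_i=\Pr_{S\sim x^*}[S\cap G_i\neq\emptyset]$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:exp}
For XOS valuations and arbitrary monotone costs, Mechanism~\ref{mech:exp} is budget-feasible in
expectation, runs in polynomial time given a demand oracle, and obtains expected value at
least $\beta/32\ge\bench/32$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:exp} proves the first two assertions. Assume $\beta>0$. The function $\LP$ is
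monotone, and $\LP(\N-\{i\})\ge\beta$ for all $i$. It is subadditive on disjoint sets, as one
sees by restricting an optimal lottery to each of them and using Claim~\ref{cl:xos}(a).

Let $j$ be least with $\LP([j])\ge\beta/2$. Then
$\LP(\N-[j])\ge\LP(\N-\{j\})-\LP([j-1])\ge\beta/2$. For each of the blocks $A=[j]$ and
$A=\N-[j]$, subadditivity and symmetry give $\Pr[\LP(A\cap\N_1)<\beta/4]\le1/2$. The blocks are
split independently, so $\Pr[\LP(\N_1)<\beta/4]\le1/4$. By symmetry,
$\Pr[\LP(\N_1)\le\LP(\N_2)]\ge1/2$. So with probability at least $1/4$, we have $V\ge\beta/8$
and $\LP(\N_2)\ge2V$.

It suffices to show that $v(x^*)\ge V$ in this case. Suppose not, and let $\bar x$ attain
$\LP(\N_2)$. The linear function $\ell(x)=Bv(x)/V-c(x)$ satisfies
$\ell(\bar x)\ge B>\ell(x^*)$, and it equals $F-c$ near $x^*$. A small step from $x^*$ towards
$\bar x$ therefore increases $F-c$, a contradiction.
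\end{proof}

\begin{lemma}\label{lem:exp}
For XOS valuations, Mechanism~\ref{mech:exp} is budget-feasible in expectation and runs in
polynomial time given a demand oracle.
\end{lemma}

\begin{proof}
Fix the partition; as before, we may assume $V>0$. Under any reports, the expected payment to
$i\in\N_2$ is $p_i$ (if $\pi_i=0$, then $p_i=0$). So Lemma~\ref{lem:vcg} gives truthfulness in
expectation. IR always holds because $p_i\ge c_i(x^*)$, and NPT holds by construction.

Let $y=v(x^*)$ and $y_i=v(x^*-G_i)$. We have $y_i\le y$, since otherwise $x^*-G_i$ would be a
maximizer of larger value. If $y=0$, then all payments are $0$. Otherwise, concavity of
$t\mapsto\min\{1,t/V\}$ gives $F(x^*-G_i)\ge(y_i/y)F(x^*)$. By Lemma~\ref{lem:vcg}, and
Claim~\ref{cl:xos}(b) averaged over $x^*$,
\[
\sum_ip_i\ \le\ F(x^*)\sum_i\frac{y-y_i}{y}\ \le\ F(x^*)\ \le\ B .
\]

The mechanism solves at most $k+3$ linear programs. The variables of each are a lottery $x$
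on some $U_A$, and two numbers $u\le v(x)$ and $z\ge c(x)$.
\begin{itemize}[topsep=0.5ex,noitemsep]
\item For $\LP(\N_1)$, maximize $u$ subject to $z\le B$.
\item For $\Phi$ and each $\Phi_{-i}$, maximize $Bu/V-z$ subject to $u\le V$.
\item For $x^*$, maximize $u$ subject to $Bu/V-z\ge\Phi$ and $B-z\ge\Phi$.
\end{itemize}
Each dual has $O(1)$ variables. All but $O(1)$ of its constraints have the form
$\mu v(S)-\nu c(S)\le\tau$ for $S\subseteq U_A$, where $\mu,\nu\ge0$ and $\tau$ are dual
variables. A demand query with $\kappa=\nu/\mu$ finds the tightest of these; if $\mu=0$, it is
the one for $S=\emptyset$. Finally, if a feasible, bounded rational LP has polynomially many
constraints apart from nonnegativity, and its dual has a polynomial-time separation oracle,
then the ellipsoid method finds an optimal solution of polynomial support in polynomial
time~\cite{GLS}.
\end{proof}

\section{Subadditive valuations}

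A subadditive valuation satisfies Claim~\ref{cl:xos}(a) but may violate (b), which
Section~\ref{sec:main} uses only to sum the payments. We restore (b) by smoothing. For
$t\in[0,1]$, let $A_t$ contain each player independently with probability $t$, and define
\[
f_S(t)=\E\bigl[v(S\cap U_{A_t})\bigr],\qquad h(S)=2\int_0^1f_S(t)\,dt .
\]
Modify Mechanism~\ref{mech:main} by taking $F(S)=B\ln(a+h(S))$, and by running the posted price
with probability $1/3$ and VCG with probability $2/3$. The number $a$ and the family $\Rg$ are
still defined using $v$.

\begin{theorem}\label{thm:sub}
For monotone subadditive valuations and arbitrary monotone costs, the modified mechanism is
universally budget-feasible and obtains expected value at least
$\beta/(24\eu)\ge\bench/(24\eu)$.
\end{theorem}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:bf} with $d_i=h(S^*)-h(S^*-G_i)$. It gives
$0\le p_i\le Bd_i/(a+h(S^*-G_i))$, so all payments are $0$ if $h(S^*)=0$. Otherwise,
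Lemma~\ref{lem:smooth}(b) below gives $d_i\le a$, and hence $p_i\le Bd_i/h(S^*)$. These amounts
sum to at most $B$ by Lemma~\ref{lem:smooth}(c).

In the proof of Theorem~\ref{thm:main}, inequalities~\eqref{eq:cap} and~\eqref{eq:half} are
unchanged, and~\eqref{eq:log} holds with $h$ in place of $v$. So on $\Gamma$,
Lemma~\ref{lem:smooth}(a) gives $a+2v(S^*)\ge(a+v(O\cap U_2))/\eu$. The expected value is at
least $\frac14\cdot\frac13\cdot\E[a+2v(S^*)\mid\Gamma]\ge\beta/(24\eu)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $v$ is monotone and subadditive, then for all $S\subseteq U$:
\begin{enumerate}[label={\rm(\alph*)},topsep=0.5ex,noitemsep]
\item $v(S)\le h(S)\le2v(S)$;
\item $h(S)-h(S-G_i)\le v(S\cap G_i)$ for every $i$;
\item $\sum_i\bigl(h(S)-h(S-G_i)\bigr)\le h(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity gives $f_S(t)\le v(S)$. The complement of $A_t$ is distributed as $A_{1-t}$, so
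subadditivity gives $f_S(t)+f_S(1-t)\ge v(S)$. Integrate both inequalities.

(b) Deleting $G_i$ matters only when $i\in A_t$, and then loses at most $v(S\cap G_i)$. So
$f_S(t)-f_{S-G_i}(t)\le t\,v(S\cap G_i)$. Integrate.

(c) Let $M(t_1,\dots,t_k)$ be the expected value of $v(S\cap U_A)$ when $A$ contains each $i$
independently with probability $t_i$. Since $M$ is multilinear,
$f_S(t)-f_{S-G_i}(t)=t\,\partial_iM(t,\dots,t)$. By the chain rule, these terms sum to
$tf_S'(t)$. Integrating by parts and using (a),
\[
\sum_i\bigl(h(S)-h(S-G_i)\bigr)=2\int_0^1tf_S'(t)\,dt=2v(S)-h(S)\le h(S).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Comp}
I.~Anagnostides, K.~Bhawalkar, C.~Liaw, A.~Mehta, R.~Paes Leme, Y.~Teng, G.~Velegkas, and
W.~Zheng. Compensation design. arXiv:2607.14438, 2026.

\bibitem{BCGL}
X.~Bei, N.~Chen, N.~Gravin, and P.~Lu. Budget feasible mechanism design: from prior-free to
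Bayesian. In \emph{Proceedings of STOC}, 2012. arXiv:1203.4455.

\bibitem{Clarke}
E.~H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11:17--33, 1971.

\bibitem{DO}
S.~Dobzinski and S.~Ovadia. Combinatorial cost sharing. In \emph{Proceedings of EC}, 2017.
arXiv:1704.08480.

\bibitem{Follow}
From compensation design to budget-feasible mechanisms: a constant approximation for
subadditive valuations. Follow-up to~\cite{Comp}, 2026. Cited from memory; title and contents
not verified.

\bibitem{GHKSW}
A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks, and A.~Wright. Competitive auctions.
\emph{Games and Economic Behavior}, 55(2):242--269, 2006.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial
Optimization}, Chapter~6. Springer, 1988.

\bibitem{Groves}
T.~Groves. Incentives in teams. \emph{Econometrica}, 41(4):617--631, 1973.

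\bibitem{HM}
S.~Hart and A.~Mas-Colell. Potential, value, and consistency. \emph{Econometrica},
57(3):589--614, 1989.

\bibitem{NPS24}
R.~Neogi, K.~Pashkovich, and C.~Swamy. Budget-feasible mechanism design: simpler, better
mechanisms and general payment constraints. In \emph{Proceedings of ITCS}, pages 84:1--84:22,
2024.

\bibitem{NPS}
R.~Neogi, K.~Pashkovich, and C.~Swamy. Multidimensional budget-feasible mechanism design.
arXiv:2508.09367, 2025.

\bibitem{Singer}
Y.~Singer. Budget feasible mechanisms. In \emph{Proceedings of FOCS}, pages 765--774, 2010.

\bibitem{Vickrey}
W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of
Finance}, 16(1):8--37, 1961.

\end{thebibliography}

\end{document}
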